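# A Clustered Sampling Schedule for Order-Optimal Stability of DCT Regularized Matrix Completion in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

We prove a new error bound for the DCT Regularized Matrix Completion (DRMC) estimator of Yi, Wan, Bao, and Yao. The estimator is unchanged, but the readings are gathered by a randomized schedule that joins clusters of time slots to clusters of sensors along an expander graph. Consider $n$ sensors, $m$ slots, and $k$ dominant DCT coefficients, where $m/k$ is an odd integer or $m\ge 10k^{3/2}$. For a fixed bandlimited matrix of rank $r$ and incoherence $\nu$, the schedule uses $O(\nu r\max(k,n)\log(\min(k,n)/\delta))$ samples. With probability at least $1-\delta$, the error is then at most a constant times $\sqrt r\lambda/\tau+\zeta/\sqrt\tau$. Here $\tau$ is the sampling rate, $\lambda$ is the nuclear norm parameter, and $\zeta$ is the sampled norm of an arbitrary perturbation. The bound holds for all $\lambda>0$ and all DCT parameters $\mu\ge1/2$, with no condition on the singular values. Both terms have the optimal order. When $m/k$ is odd, $\nu\ge4$, and $\nu r\le\min(k,n)^{1/4}$, the sample count is also order optimal for DRMC among data independent schedules on the same slots. The absolute constants are large.

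## 1. Introduction

A battery powered sensor spends much of its energy on transmission, so it should report as few readings as possible. Readings are correlated across sensors and smooth in time, and the sink can use both properties to fill in what was not sent. Yi, Wan, Bao, and Yao [1] proposed DRMC for this purpose. Given the entries of a data matrix $X\in\mathbb R^{m\times n}$ selected by a binary mask $M$, it computes

$$\hat X\in\arg\min_Z\ \tfrac12\|M\circ(Z-X)\|_F^2+\lambda\|Z\|_*+\mu\|D_2Z\|_F^2, \tag{1}$$

where $D_2$ extracts all but the first $k$ Discrete Cosine Transform (DCT) coefficients of each column. For $X$ of rank $r$ with DCT tail $\xi=\|D_2X\|_F$, their main result [1, Theorem 10] is

$$\|\hat X-X\|_F\le\frac{r\lambda+2\mu\xi}{(1-\eta)(1+2\mu)}. \tag{2}$$

The number $\eta<1$ is an assumed contraction factor of the gradient step.

That assumption is strong. As Section 8.1 shows, it forces every sensor to send at least $k$ readings, so the low rank saves no transmissions. It also forces the denominator of (2) to be at most $2\tau$, where $\tau$ is the sampling rate.

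The general theory of matrix completion needs fewer samples, but it loses accuracy when the perturbation is arbitrary. If the perturbation has norm $\zeta$ on the mask, the error one hopes for is $\zeta/\sqrt\tau$. The classical bound for nuclear norm minimization [11] exceeds this by the square root of a matrix dimension.

In this paper, both losses are avoided by the choice of the mask. Suppose that $m/k$ is an odd integer or $m\ge10k^{3/2}$, and let $X_0$ be a fixed incoherent matrix of rank $r$ with $D_2X_0=0$. We give a randomized, data independent schedule for which, with high probability,

$$\|\hat X-X_0\|_F\le C\left(\frac{\sqrt r\,\lambda}{\tau}+\frac{\|M\circ(X-X_0)\|_F}{\sqrt\tau}\right) \tag{3}$$

holds for all $X$, all $\lambda>0$, and all $\mu\ge1/2$. The constant $C$ is absolute. Our contributions are as follows.

- (i) We prove (3) with $O(\nu r\max(k,n)\log(\min(k,n)/\delta))$ samples, where $\nu$ is the incoherence and $\delta$ is the failure probability (Theorem 11). For $n\ge k$, the average load of a sensor is $O(\nu r\log(k/\delta))$, whatever the values of $m$ and $n$.
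- (ii) In the case $k=m$, we deduce that ordinary nuclear norm minimization amplifies adversarial noise by only a constant on this schedule (Corollary 13).
- (iii) For $\nu\ge2$, we show that no mask improves either term of (3) by more than a constant (Proposition 15).
- (iv) For odd $m/k$, $\nu\ge4$, and $\nu r\le\min(k,n)^{1/4}$, we show that DRMC needs this order of samples under every data independent schedule on the same $k$ slots (Theorem 16).

The bound (3) concerns the new schedule, not the independent sampling used in the experiments of [1]. Unlike (2), it requires incoherence. Its constants are far too large to be informative for testbeds of the size studied in [1].

Section 2 discusses earlier results, and Section 3 fixes the model. Section 4 describes the structure required of the data. Section 5 defines the schedule, and Section 6 bounds its cost. Section 7 proves the error bound, Section 8 examines its sharpness, and Section 9 concludes.

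## 2. Related Works

Three lines of research bear on our result.

**2.1. Exact Completion.** Candès and Recht [2] introduced exact completion by nuclear norm minimization. Candès and Tao [3] showed that uniform sampling of an $n\times n$ matrix requires order $\nu rn\log n$ entries. Chen [4] came within one logarithm of this bound, and Hariri [5] and Yan et al. [6] recently attained it.

Hariri [7] also classified sampling designs. Let $r\ge2$ and let $n$ be the larger dimension. Until the whole matrix is sampled, independent sampling needs order $\nu rn\log n$ entries, while general randomized masks need order $\nu rn\log r$. The latter rate is reached by sampling whole rows and columns and using a decoder that knows the rank; see also [8]. Theorem 16 shows that the nuclear norm cannot reach it in general.

Known subspaces, such as the DCT band, reduce the sample count [4, 9]. Yang and Ma [10] treat noise and inexact subspaces with a nonconvex method.

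**2.2. Stable Completion.** For arbitrary noise, Candès and Plan [11] proved a bound whose amplification factor is the square root of the smaller dimension. Krahmer and Stöger [12] showed that, under uniform sampling, a dimension factor is unavoidable if one must control all feasible matrices whose nuclear norm is at most that of the truth. Our argument uses the optimality condition of the minimizer itself.

Chen et al. [13] obtained near-optimal errors for independent sub-Gaussian noise when the rank and the condition number are bounded. Kelner et al. [14] gave a different algorithm whose error is $r^{1.5+o(1)}$ times the Frobenius norm of the noise matrix, using $\tilde O(nr^{2+o(1)})$ uniform samples. On our schedule the factor is constant and the sample count is linear in $r$.

**2.3. Expander Masks.** Expanders were used as masks in [15–17], and general deterministic masks were studied in [18]. In those works a vertex represents one row or one column. Here a vertex represents a random cluster, which allows the degree to be an absolute constant.

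Two ingredients are adapted from earlier work. The balance condition (14) is a cluster version of the strong incoherence condition of Bhojanapalli and Jain [16]. The use of a spectral gap to control products of matrix factors, as in Lemma 4, follows [16, 19].

## 3. Problem Formulation

The rows of $X$ are the $m$ time slots and its columns are the $n$ sensors. The sink receives the entrywise product $M\circ X$, and the sampling rate is $\tau=\sum_{t,j}M(t,j)/(mn)$. We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector. Logarithms are natural.

As in [1], the DCT matrix is the orthogonal matrix

$$D(i,t)=\sqrt{\frac2m}\cos\left[\frac\pi m\left(i-\frac12\right)\left(t-\frac12\right)\right]. \tag{4}$$

Its first $k$ rows form $D_1$, and the others form $D_2$. When $k=m$, the last term of (1) is absent.

Also as in [1], we analyze the algorithm at convergence, so $\hat X$ denotes any minimizer of (1). A matrix $\hat X$ is a minimizer if and only if some subgradient $G$ of the nuclear norm at $\hat X$ satisfies

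$$\lambda G=M\circ(X-\hat X)-2\mu D_2^TD_2\hat X. \tag{5}$$

Let $\hat X=\hat U\hat\Sigma\hat V^T$ be a compact singular value decomposition. By [20], the subgradients are the matrices $\hat U\hat V^T+G'$ with $\hat U^TG'=0$, $G'\hat V=0$, and $\|G'\|\le1$. Hence

$$\|G\|\le1,\qquad G\hat X^T=\hat U\hat\Sigma\hat U^T,\qquad G^T\hat X=\hat V\hat\Sigma\hat V^T. \tag{6}$$

The curvature of the smooth part of (1) is the quadratic form

$$\mathcal Q(H)=\|M\circ H\|_F^2+2\mu\|D_2H\|_F^2. \tag{7}$$

Finally, put $q=m/k$, $n_-=\min(k,n)$, and $n_+=\max(k,n)$.

## 4. Modeling the Data Features

We now express the two data features used by DRMC in the form needed for the proofs.

**4.1. DCT Compactness.** The sensors will report only in the $k$ distinct *grid slots*

$$t_l=\left\lceil q\left(l-\tfrac12\right)\right\rceil,\qquad l=1,\dots,k.$$

Let $S\in\{0,1\}^{k\times m}$ select these slots. Let $O$ be the matrix (4) of order $k$, and define

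$$\Phi=D_1^TO,\qquad K=\sqrt q\,S\Phi. \tag{8}$$

The columns of $\Phi$ form an orthonormal basis of the null space of $D_2$.

**Assumption 1.** Either $q$ is an odd integer, or $m\ge10k^{3/2}$.

**Lemma 2.** If $q$ is an odd integer, then $K=I$. In both cases of Assumption 1,

$$\|K-I\|\le\frac1{5\sqrt k}. \tag{9}$$

*Proof.* Put $\theta_l=\pi(l-\frac12)/k$ and $\omega_l=\frac\pi m\left(t_l-\frac12-q(l-\frac12)\right)$. Then $|\omega_l|\le\pi/(2m)$, and the $(l,i)$ entry of $\sqrt q\,SD_1^T$ is

$$\sqrt{2/k}\,\cos\left[(i-\tfrac12)(\theta_l+\omega_l)\right].$$

If $q$ is an odd integer, every $\omega_l$ vanishes, so $K=O^TO=I$.

Otherwise we expand in powers of $\omega_l$, following Duffin and Eachus [21]:

$$\sqrt q\,SD_1^T=O^T+\sum_{j\ge1}\frac1{j!}\operatorname{diag}(\omega_l)^j\,O_j\operatorname{diag}(i-\tfrac12)^j.$$

Up to sign, each $O_j$ is the cosine or sine transform of type IV and order $k$, which is orthogonal. Since $q\ge10\sqrt k$,

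$$\|K-I\|\le e^{\pi/(2q)}-1\le\frac2q\le\frac1{5\sqrt k}.\qquad\square$$

**4.2. Low-Rank Structure.** We use standard incoherence, which in the time direction is needed only at the grid slots.

**Definition 3.** Let $1\le r\le n_-$ and $\nu\ge1$. A matrix $X_0$ is *$(r,\nu)$-admissible* if $X_0=U_0\Sigma V^T$, where $\Sigma\in\mathbb R^{r\times r}$ is arbitrary, $U_0$ and $V$ have $r$ orthonormal columns, $D_2U_0=0$, and

$$\|U_0^Te_{t_l}\|^2\le\frac{\nu r}m\quad(1\le l\le k),\qquad\|V^Te_j\|^2\le\frac{\nu r}n\quad(1\le j\le n).$$

For such a matrix we set $U=\Phi^TU_0$. Its columns are orthonormal, $U_0=\Phi U$, and $KU=\sqrt q\,SU_0$. Under Assumption 1, (9) gives

$$\|U^Te_l\|^2\le\left(\sqrt{\frac{\nu r}k}+\frac1{5\sqrt k}\right)^2\le\frac{3\nu r}{2k}. \tag{10}$$

## 5. Algorithm

The sink still solves (1), so only the schedule has to be described.

**5.1. The Cluster Graph.** Let $\Gamma\in\{0,1\}^{g\times g}$ be symmetric with all row sums equal to $d$. Put

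$$p=d/g,\qquad\Xi=\Gamma-p\mathbf 1\mathbf 1^T,\qquad\beta=\|\Xi\|.$$

Fix an even $d\ge4$ and $\epsilon>0$. Friedman's theorem [22] states that, with probability tending to one as $g\to\infty$, all nontrivial eigenvalues of a random simple $d$-regular graph on $g$ vertices have modulus at most $2\sqrt{d-1}+\epsilon$.

We apply this with $d_0=6400^2$. There is then an absolute constant $g_0\ge2$ such that every $g\ge g_0$ admits a $d_0$-regular graph with $\beta\le2\sqrt{d_0}$. We also allow the trivial choice $g=d=1$, for which $\beta=0$. In both cases,

$$\beta\le\min\{12800,\ d/3200\}. \tag{11}$$

**5.2. The Clustered Schedule.** Algorithm 1 uses the parameters $r$ and $\nu$, but no readings.

> **Input:** $m,n,k,r,\nu$, and $\delta\in(0,1/3]$.
>
> **Output:** a mask $M\in\{0,1\}^{m\times n}$.
>
> 1. Set $\Lambda=\log(n_-/\delta)$ and $g=\lfloor n_-/(15\nu r\Lambda)\rfloor$.
> 2. If $g\ge g_0$, let $\Gamma$ be the adjacency matrix of a $d_0$-regular graph as above. Otherwise set $g=d=1$ and $\Gamma=(1)$.
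> 3. Give each grid index $l\le k$ and each sensor $j\le n$ an independent uniform label in $\{1,\dots,g\}$. Let $\mathcal I_a$ be the set of grid indices with label $a$, and $\mathcal J_b$ the set of sensors with label $b$.
> 4. Define $\Omega\in\{0,1\}^{k\times n}$ by $\Omega(l,j)=\Gamma(a,b)$ for $l\in\mathcal I_a$ and $j\in\mathcal J_b$.
> 5. Return $M=S^T\Omega$.

ALGORITHM 1: Clustered sampling schedule.

If the rows of a matrix $F$ are indexed by the grid, $F_a$ denotes its rows in $\mathcal I_a$. If they are indexed by sensors, $F_b$ denotes its rows in $\mathcal J_b$. For $k\times n$ matrices, define the symmetric bilinear form

$$\mathcal D(Z,Z')=\langle\Omega\circ Z,Z'\rangle-p\langle Z,Z'\rangle.$$

**Lemma 4.** For matrices $Y_1,\dots,Y_g$ of equal size,

$$\sum_b\Big\|\sum_a\Xi(a,b)Y_a\Big\|_F^2\le\beta^2\sum_a\|Y_a\|_F^2. \tag{12}$$

For any factorizations $Z=FN^T$ and $Z'=F'N'^T$,

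$$\begin{aligned}\mathcal D(Z,Z')&=\sum_{a,b}\Xi(a,b)\langle F_a^TF'_a,N_b^TN'_b\rangle,\\ |\mathcal D(Z,Z')|&\le\beta\Big(\sum_a\|F_a^TF_a'\|_F^2\Big)^{1/2}\Big(\sum_b\|N_b^TN_b'\|_F^2\Big)^{1/2}.\end{aligned} \tag{13}$$

*Proof.* Inequality (12) is the definition of $\beta$, applied to each matrix coordinate. On the block $\mathcal I_a\times\mathcal J_b$, the entries of $\Omega$ equal $p+\Xi(a,b)$, and

$$\langle F_aN_b^T,F_a'N_b'^T\rangle=\langle F_a^TF_a',N_b^TN_b'\rangle.$$

This gives the identity in (13). The bound follows from (12) and the Cauchy–Schwarz inequality. $\square$

## 6. Complexity Analysis

Since the decoder is unchanged, the cost to be analyzed is the number of transmissions. We also show that each cluster carries a nearly equal share of the singular vectors. The tool is the matrix Chernoff inequality [23, Theorem 1.1] at relative deviation $1/2$.

**Lemma 5.** Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\kappa$. If $\mathbb EY=g^{-1}I$, then $\frac1{2g}I\preceq Y\preceq\frac3{2g}I$ except with probability at most $2r\exp(-1/(10g\kappa))$.

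**Proposition 6.** Suppose that Assumption 1 holds and that $X_0$ is a fixed $(r,\nu)$-admissible matrix. The expected number of samples in Algorithm 1 is $pkn\le C_0\nu rn_+\Lambda$, where $C_0$ is absolute. With probability at least $1-\delta$, the actual number is at most $\frac94pkn$, and

$$\frac1{2g}I\preceq U_a^TU_a\preceq\frac3{2g}I,\qquad\frac1{2g}I\preceq V_b^TV_b\preceq\frac3{2g}I\qquad\text{for all }a,b. \tag{14}$$

*Proof.* Each entry of $\Omega$ equals one with probability $p$. If the trivial graph is used, then $n_-<15g_0\nu r\Lambda$, and all the claims are immediate.

Otherwise $g\ge n_-/(30\nu r\Lambda)$, so $pkn\le30d_0\nu rn_+\Lambda$. Apply Lemma 5 to the $4g$ sums

$$U_a^TU_a,\qquad V_b^TV_b,\qquad|\mathcal I_a|/k,\qquad|\mathcal J_b|/n.$$

By (10), the value $\kappa=3\nu r/(2n_-)$ is valid for all of them, and $1/(10g\kappa)\ge\Lambda$. Since $\Lambda\ge1$, we have $8gr\le n_-$. The total failure probability is therefore at most $8gre^{-\Lambda}\le\delta$.

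Outside the failure event, (14) holds, and each of the $dg$ sampled blocks has at most $9kn/(4g^2)$ entries. $\square$

## 7. Error Analysis

The analysis in [1] requires $\mathcal Q$ to be positive definite. With fewer than $k$ samples at some sensor, $\mathcal Q$ has a null space. We will show that it is nevertheless bounded below on every error that DRMC can produce. The first lemma, which holds for any mask, explains why this is enough.

**Lemma 7.** Let $X_0$ have rank at most $r$, and put $H=\hat X-X_0$. Then

$$\mathcal Q(H)\le\sqrt r\lambda\|H\|_F+\langle M\circ(X-X_0),H\rangle-2\mu\langle D_2X_0,D_2H\rangle. \tag{15}$$

If this particular $H$ satisfies $\mathcal Q(H)\ge\gamma\|H\|_F^2$ with $\gamma>0$, then

$$\|H\|_F\le\frac{\sqrt r\lambda}\gamma+\frac\zeta{\sqrt\gamma},\qquad\text{where }\zeta^2=\|M\circ(X-X_0)\|_F^2+2\mu\|D_2X_0\|_F^2. \tag{16}$$

*Proof.* The nuclear norm has a subgradient $G_0$ at $X_0$ with $\|G_0\|_F\le\sqrt r$. Monotonicity of subgradients gives

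$$\langle G,H\rangle\ge\langle G_0,H\rangle\ge-\sqrt r\|H\|_F.$$

Pairing (5) with $H$ now yields (15). Under the additional hypothesis, the right side of (15) is at most $(\sqrt r\lambda/\sqrt\gamma+\zeta)\sqrt{\mathcal Q(H)}$. Hence $\sqrt{\mathcal Q(H)}\le\sqrt r\lambda/\sqrt\gamma+\zeta$, and (16) follows. $\square$

In the next three statements, Assumption 1 holds, $M$ comes from Algorithm 1, and $X_0$ is admissible and satisfies (14). The data $X$ and the parameters $\lambda,\mu>0$ are arbitrary. By (14) no cluster is empty, so $g\le k$. Put

$$H=\hat X-X_0,\qquad H_1=\Phi^TH,\qquad H_2=D_2^TD_2H,$$

$$h=\|H\|_F,\qquad w^2=\|\Omega\circ H_1\|_F^2+\|H_2\|_F^2.$$

Then $H=\Phi H_1+H_2$ and $h^2=\|H_1\|_F^2+\|H_2\|_F^2$.

With $\Pi_U=I-UU^T$ and $\Pi_V=I-VV^T$, define

$$A=H_1^TU,\qquad B=\Pi_UH_1V,\qquad L=\Pi_U\Phi^T\hat U\hat\Sigma^{1/2},\qquad R=\Pi_V\hat V\hat\Sigma^{1/2}.$$

Since $X_0\Pi_V=0$, we have $LR^T=\Pi_UH_1\Pi_V$. This gives the orthogonal decomposition

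$$H_1=UA^T+BV^T+LR^T,\qquad\|A\|_F^2+\|B\|_F^2\le h^2,\qquad U^TL=0,\qquad V^TR=0. \tag{17}$$

The next lemma is the key step. It says that $L$ and $R$ cannot concentrate on a few clusters unless this is visible in the samples.

**Lemma 8.** We have $\|LL^T\|_F\le h$ and $\|RR^T\|_F\le h$. Moreover, with $y=2w+2h/\sqrt g$,

$$\sum_a\|L_a^TL_a\|_F^2\le y^2,\qquad\sum_b\|R_b^TR_b\|_F^2\le y^2. \tag{18}$$

*Proof.* Let $G_1=\Phi^TG$. Multiplying (5) by $\Phi^T$ removes the DCT term and gives

$$G_1=K^TW,\qquad W=\frac{\Omega\circ\big(S(X-\hat X)\big)}{\lambda\sqrt q}.$$

Thus $W$ is supported on $\Omega$. By (6) and (9),

$$\|W\|\le\frac54,\qquad\|G_1-W\|\le\frac1{4\sqrt g}. \tag{19}$$

Since $\Pi_U\Phi^TX_0=0$ and $X_0\Pi_V=0$, the identities (6) imply

$$LL^T=\Pi_U(G_1H_1^T)\Pi_U,\qquad RR^T=\Pi_V(G^TH)\Pi_V. \tag{20}$$

Both matrices in parentheses have Frobenius norm at most $h$. This proves the first claim.

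Write $[F]_{\mathcal I}$ for the Frobenius norm of the part of $F$ in the diagonal blocks $\mathcal I_a\times\mathcal I_a$, and define $[F]_{\mathcal J}$ in the same way. These are seminorms bounded by $\|F\|_F$. The two sums in (18) equal $[LL^T]_{\mathcal I}^2$ and $[RR^T]_{\mathcal J}^2$.

For any $k\times k$ matrix $F$, we have $F-\Pi_UF\Pi_U=UU^TF+\Pi_UFUU^T$. Using $\|U_a\|^2\le3/(2g)$ in each block gives

$$[F-\Pi_UF\Pi_U]_{\mathcal I}\le\sqrt{\frac3{2g}}\left(\|U^TF\|_F+\|\Pi_UFU\|_F\right)\le\sqrt{\frac3g}\,\|F\|_F. \tag{21}$$

The same estimate holds for $V$ and $[\,\cdot\,]_{\mathcal J}$.

All rows of $\Omega$ in one cluster have the same support. The $a$th diagonal block of $WH_1^T$ therefore equals $W_a(\Omega\circ H_1)_a^T$. Likewise, all columns in one cluster have the same support, so $W^TH_1$ and $W^T(\Omega\circ H_1)$ have the same diagonal blocks. Consequently,

$$[WH_1^T]_{\mathcal I}\le\tfrac54\|\Omega\circ H_1\|_F,\qquad[W^TH_1]_{\mathcal J}\le\tfrac54\|\Omega\circ H_1\|_F. \tag{22}$$

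Finally, $G^TH=G_1^TH_1+G^TH_2$. Combining (19)–(22), both $[LL^T]_{\mathcal I}$ and $[RR^T]_{\mathcal J}$ are at most

$$\frac54\|\Omega\circ H_1\|_F+\|H_2\|_F+\left(\sqrt3+\frac14\right)\frac h{\sqrt g}\le y.\qquad\square$$

**Lemma 9.** Let $x=2w+3h/\sqrt g$. Then

$$|\mathcal D(UA^T,LR^T)|\le x\|A\|_F\sqrt{\tfrac32p\beta},\qquad|\mathcal D(BV^T,LR^T)|\le x\|B\|_F\sqrt{\tfrac32p\beta}. \tag{23}$$

*Proof.* Define

$$P_b=\sum_a\Xi(a,b)U_a^TL_a=\sum_a\Gamma(a,b)U_a^TL_a,\qquad z^2=\sum_b\|P_b^TP_b\|_F^2.$$

The two expressions for $P_b$ agree because $U^TL=0$. By (13),

$$\mathcal D(UA^T,LR^T)=\sum_b\langle P_bR_b^T,A_b^T\rangle.$$

Two applications of the Cauchy–Schwarz inequality, together with (18), give

$$|\mathcal D(UA^T,LR^T)|^2\le\|A\|_F^2\sum_b\langle P_b^TP_b,R_b^TR_b\rangle\le\|A\|_F^2\,zy. \tag{24}$$

It remains to bound $z$. By (14), the matrix obtained by stacking the $d$ blocks $U_a$ with $\Gamma(a,b)=1$ has squared spectral norm at most $3p/2$. Therefore

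$$P_b^TP_b\preceq\frac{3p}2\sum_a\Gamma(a,b)L_a^TL_a=\frac{3p}2\left(pL^TL+E_b\right),\qquad E_b=\sum_a\Xi(a,b)L_a^TL_a.$$

Pair this inequality with the positive semidefinite matrix $P_b^TP_b$ and sum over $b$:

$$z^2\le\frac{3p}2\left(p\sum_b\|P_bL^T\|_F^2+z\Big(\sum_b\|E_b\|_F^2\Big)^{1/2}\right).$$

By (12), (14), and Lemma 8,

$$\sum_b\|P_bL^T\|_F^2\le\beta^2\sum_a\|U_a^TL_aL^T\|_F^2\le\frac{3\beta^2}{2g}h^2,\qquad\sum_b\|E_b\|_F^2\le\beta^2y^2.$$

With $c=\frac32p\beta$, we obtain $z^2\le c^2h^2/g+cyz$. It follows that $z\le c(y+h/\sqrt g)=cx$. Since $y\le x$, (24) proves the first bound.

The second bound follows by exchanging rows and columns, using $V^TR=0$ and $\|RR^T\|_F\le h$. $\square$

**Proposition 10.** Every minimizer of (1) satisfies

$$\frac pq\,\|H\|_F^2\le64(1+169\beta)\left(\|M\circ H\|_F^2+\|D_2H\|_F^2\right). \tag{25}$$

*Proof.* We expand $\mathcal D(H_1,H_1)$ according to (17) and bound each term. By (14),

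$$\|\Omega\circ(UA^T)\|_F^2=\sum_b\Big\langle\sum_a\Gamma(a,b)U_a^TU_a,\ A_b^TA_b\Big\rangle\ge\frac p2\|A\|_F^2.$$

The same holds for $BV^T$, so

$$\mathcal D(UA^T,UA^T)+\mathcal D(BV^T,BV^T)\ge-\frac p2h^2.$$

By (13), (14), and (18),

$$2|\mathcal D(UA^T,BV^T)|+|\mathcal D(LR^T,LR^T)|\le\beta\left(\frac{3h^2}{2g}+y^2\right)\le\beta x^2.$$

By Lemma 9 and $\|A\|_F+\|B\|_F\le\sqrt2h$,

$$2|\mathcal D(UA^T+BV^T,LR^T)|\le2hx\sqrt{3p\beta}\le\frac p4h^2+12\beta x^2.$$

Since $p\le1$, we have $w^2\ge ph^2+\mathcal D(H_1,H_1)$. Adding the three estimates and using $x^2\le13(w^2+h^2/g)$ gives

$$\frac p4h^2\le w^2+13\beta x^2\le(1+169\beta)w^2+169\beta\frac{h^2}g. \tag{26}$$

Next we compare $w^2$ with $\mathcal E=\|M\circ H\|_F^2+\|D_2H\|_F^2$. From (8),

$$H_1=\sqrt q\,SH-\sqrt q\,SH_2-(K-I)H_1.$$

Also $\|\Omega\circ(SH)\|_F=\|M\circ H\|_F$ and $\|H_2\|_F=\|D_2H\|_F$. Hence, by (9),

$$w^2\le3q\|M\circ H\|_F^2+(3q+1)\|H_2\|_F^2+\frac{3h^2}{25k}\le4q\,\mathcal E+\frac{h^2}{8g}.$$

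Substituting this into (26) yields

$$\frac d4\cdot\frac{h^2}g\le4q(1+169\beta)\mathcal E+\left(\frac18+191\beta\right)\frac{h^2}g.$$

By (11), $\frac18+191\beta\le\frac d8+\frac d{16}$. Thus $ph^2/16\le4q(1+169\beta)\mathcal E$, which is (25). $\square$

We can now state the main result.

**Theorem 11.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, that $0<\delta\le1/3$, and that $X_0$ is a fixed $(r,\nu)$-admissible matrix. Let $M$ be generated by Algorithm 1. With probability at least $1-\delta$, both of the following hold.

(a) The number of samples satisfies $\tau mn\le C\nu r\,n_+\log(n_-/\delta)$.

(b) For every $X\in\mathbb R^{m\times n}$, every $\lambda>0$, every $\mu\ge1/2$, and every minimizer $\hat X$ of (1),

$$\|\hat X-X_0\|_F\le C\left(\frac{\sqrt r\,\lambda}\tau+\frac{\|M\circ(X-X_0)\|_F}{\sqrt\tau}\right). \tag{27}$$

In particular, the perturbation $X-X_0$ may depend on the mask.

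*Proof.* Work on the event of Proposition 6. It gives (a), the balance condition (14), and $\tau\le9p/(4q)$. Since $2\mu\ge1$, Proposition 10 and (11) show that $\mathcal Q(H)\ge\gamma\|H\|_F^2$ with

$$\gamma=\frac p{64(1+169\beta)q}\ge\frac{\max\{\tau,\ p/q\}}{C_1},\qquad C_1=144(1+169\cdot12800). \tag{28}$$

Apply Lemma 7 with $D_2X_0=0$, and take $C=\max\{C_1,\frac94C_0\}$. $\square$

For $0<\mu<1/2$, the same proof gives (27) with $2\mu\tau$ in place of $\tau$. The first corollary restates the result in the terms of (2).

**Corollary 12.** Keep the hypotheses of Theorem 11, and let $\lambda>0$ and $\mu\ge1/2$.

(a) With probability at least $1-\delta$, every $X$ whose low-pass part $D_1^TD_1X$ equals $X_0$ satisfies

$$\|\hat X-X\|_F\le\frac{C\sqrt r\,\lambda}\tau+\frac{(C+1)\,\xi}{\sqrt\tau},\qquad\xi=\|D_2X\|_F. \tag{29}$$

(b) If $X$ is any matrix fixed before the mask is drawn, then with probability at least $1-2\delta$,

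$$\|\hat X-X\|_F\le\frac{C\sqrt r\,\lambda}\tau+\|X-X_0\|_F+C\sqrt{\frac q\delta}\,\|S(X-X_0)\|_F. \tag{30}$$

*Proof.* In (a) we have $\|X-X_0\|_F=\xi$, so (29) follows from (27) and the triangle inequality.

In (b) we have $\mathbb E\|M\circ(X-X_0)\|_F^2=p\|S(X-X_0)\|_F^2$. By Markov's inequality, $\zeta^2\le p\|S(X-X_0)\|_F^2/\delta$ except with probability $\delta$. Insert this and (28) into (16). $\square$

The last two terms of (30) do not depend on the sampling rate. The second corollary concerns the program studied in [11, 12].

**Corollary 13.** Let $k=m$, and work on the event of Theorem 11. Suppose that $\|M\circ(X-X_0)\|_F\le\zeta$. Then every solution $\tilde X$ of

$$\min_Z\ \|Z\|_*\quad\text{subject to}\quad\|M\circ(Z-X)\|_F\le\zeta$$

satisfies $\|\tilde X-X_0\|_F\le2C\zeta/\sqrt\tau$.

*Proof.* The matrix $\tilde X$ has the least nuclear norm among matrices that agree with it on the mask. It therefore has a subgradient $G$ supported on the mask. By (5), $\tilde X$ minimizes (1) for the data $\tilde X+\lambda G$, for every $\lambda>0$. Apply (27) to these data, let $\lambda\to0$, and use $\|M\circ(\tilde X-X_0)\|_F\le2\zeta$. $\square$

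## 8. Evaluation

Our evaluation is theoretical. We first compare Theorem 11 with (2), and then prove lower bounds on the error and on the number of samples.

**8.1. The Baseline Bound.** Let $\mathcal A(Z)=(M\circ Z+2\mu D_2^TD_2Z)/(1+2\mu)$. The hypothesis of [1] is that, for some $\eta<1$,

$$\|Z-\mathcal A(Z)\|_F\le\eta\|Z\|_F\quad\text{whenever }\mathcal A(Z)\ne0.$$

**Proposition 14.** Suppose that a nonzero mask satisfies this hypothesis, and put $\gamma_0=(1-\eta)(1+2\mu)$. Then every sensor sends at least $k$ readings, and $\gamma_0\le2\tau$. Moreover, every $X$ of rank at most $r$ satisfies

$$\|\hat X-X\|_F\le\frac{\sqrt r\,\lambda}{\gamma_0}+\xi\min\left\{\frac{2\mu}{\gamma_0},\sqrt{\frac{2\mu}{\gamma_0}}\right\}. \tag{31}$$

*Proof.* The matrices with $\mathcal A(Z)\neq0$ are dense, so the assumed inequality holds for all $Z$. It follows that $\mathcal Q(Z)\ge\gamma_0\|Z\|_F^2$ for all $Z$.

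If sensor $j$ sent fewer than $k$ readings, some nonzero $u$ with $D_2u=0$ would vanish at all of its slots. Then $\mathcal Q(ue_j^T)=0$, a contradiction.

Next, sum the inequality over the $kn$ unit matrices $Z=D_1^Te_ie_j^T$. Since $D(i,t)^2\le2/m$, this gives $kn\gamma_0\le\tau mn\cdot2k/m$, that is, $\gamma_0\le2\tau$.

Finally, (15) and (16) with $X_0=X$ give the two bounds in (31). $\square$

Thus (31) sharpens (2) under the original hypothesis. The right side of (2) is always at least $(r\lambda+2\mu\xi)/(2\tau)$, and it is available only with $kn$ or more samples. In (29), $r\lambda/\tau$ becomes $\sqrt r\lambda/\tau$ and $\mu\xi/\tau$ becomes $\xi/\sqrt\tau$. For $n\ge k$, the average number of readings per sensor falls from $k$ to $O(\nu r\log(k/\delta))$.

**8.2. Recovery Accuracy.** Both terms of (27) are needed, whichever mask is used.

**Proposition 15.** For every $r\le n_-$, there is an $(r,2)$-admissible matrix $Z$ such that the following hold for every mask of rate $\tau>0$.

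(a) For the data $X=0$, the output $\tilde X$ of any decoder satisfies

$$\|\tilde X-X_0\|_F\ge\frac{\|M\circ(X-X_0)\|_F}{2\sqrt\tau}$$

for at least one of $X_0=Z$ and $X_0=-Z$.

(b) If $X=X_0=\sigma Z$ with $\sigma\ge\lambda/(8\tau)$, then every minimizer of (1) satisfies $\|\hat X-X_0\|_F\ge\sqrt r\lambda/(16\tau)$.

*Proof.* Split the sensors into $r$ sets of size at least $n/(2r)$, and let $v_1,\dots,v_r$ be their normalized indicator vectors. Put $Z=\sum_{i\le r}D_1^Te_iv_i^T$. This matrix is $(r,2)$-admissible and has $r$ singular values equal to one. Its squared entries are at most $4r/(mn)$, so $\|M\circ Z\|_F\le2\sqrt{\tau r}$.

Every matrix is at distance at least $\sqrt r$ from $Z$ or from $-Z$. This proves (a).

For (b), put $H=\hat X-X_0$ and $h=\|H\|_F$. We may assume that $h\le\sigma\sqrt r/2$, since otherwise the claim holds. Pairing (5) with $H$ shows that $\langle G,H\rangle\le0$. Hence

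$$\sigma\langle G,Z\rangle\ge\langle G,\hat X\rangle=\|\hat X\|_*\ge\langle Z,\hat X\rangle\ge\sigma r-\sqrt r\,h\ge\frac{\sigma r}2.$$

Pairing (5) with $Z$ then gives

$$\frac{\lambda r}2\le-\langle M\circ H,Z\rangle\le2\sqrt{\tau r\,\mathcal Q(H)}.$$

By (15), $\mathcal Q(H)\le\sqrt r\lambda h$. Therefore $h\ge\sqrt r\lambda/(16\tau)$. $\square$

**8.3. Number of Transmissions.** When $X=X_0$, the error in (27) tends to zero with $\lambda$. We show that this property alone requires the order of samples in Theorem 11. The proof starts from the block matrices used in [3], and adds a counting argument that applies to dependent masks.

**Theorem 16.** Let $q$ be an odd integer, let $\nu\ge4$ and $\nu r\le n_-^{1/4}$, and let $n_-$ exceed a sufficiently large absolute constant. Consider any random mask that is supported on the grid slots, is independent of the data, and has at most

$$\tfrac1{256}\,\nu r\,n_+\log n_-$$

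samples in expectation. Then there is a fixed $(r,\nu)$-admissible $X$ such that, with probability at least $1/2$,

$$\inf\|\hat X-X\|_F>0.$$

The infimum is over all $\lambda,\mu>0$ and all minimizers of (1). For $k=m$, every slot is a grid slot, so all data independent masks are covered.

*Proof.* We look for $X=\Phi Z$ with $Z\in\mathbb R^{k\times n}$, and write $M=S^T\Omega$. Suppose that some $Z'$ satisfies

$$\Omega\circ Z'=\Omega\circ Z,\qquad\|Z'\|_*<\|Z\|_*. \tag{32}$$

Since $K=I$, the objective (1) at $\Phi Z'$ equals $\lambda\|Z'\|_*$. Hence $\|\hat X\|_*\le\|Z'\|_*<\|X\|_*$ for all $\lambda$ and $\mu$, and the infimum is positive. It therefore suffices to arrange (32). This condition and the incoherence of $Z$ are invariant under transposition, so we may assume that $k\le n$.

*A random target.* Put

$$\rho=\frac2{\nu r},\qquad s=\frac{\nu r\log k}{64},\qquad\text{so that}\quad r\rho\le\frac12,\qquad\rho s=\frac{\log k}{32}.$$

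Fix a partition of the columns into sets $\mathcal C_1,\dots,\mathcal C_r$ of size at least $n/(2r)$. Assign the rows to disjoint sets $\mathcal R_1,\dots,\mathcal R_r$, independently of each other and of the mask. A row joins each set with probability $\rho$, and otherwise remains unassigned. Let

$$Z=\sum_{i\le r}\mathbf 1_{\mathcal R_i}\mathbf 1_{\mathcal C_i}^T.$$

By the Chernoff bound, $|\mathcal R_i|\ge k/(\nu r)\ge k^{3/4}$ for all $i$, except with probability at most $k\exp(-k^{3/4}/4)$. On this event, $\Phi Z$ is $(r,\nu)$-admissible.

*An unobserved rectangle.* By Markov's inequality, the mask has at most $sn$ samples with probability at least $3/4$. Fix such a mask. Some set $\mathcal C=\mathcal C_i$ contains at most $s|\mathcal C|$ samples. Let $\mathcal R=\mathcal R_i$, and let $c_l$ count the samples of row $l$ in $\mathcal C$.

Call row $l$ heavy if $c_l>|\mathcal C|/\sqrt k$. There are at most $s\sqrt k$ heavy rows. Let $\mathcal H$ be the set of heavy rows in $\mathcal R$. Then $\mathbb E|\mathcal H|\le\rho s\sqrt k$, so

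$$\Pr\left(|\mathcal H|\ge\tfrac14k^{5/8}\right)\le\tfrac18k^{-1/8}\log k.$$

Let $\mathcal B$ be the set of columns in $\mathcal C$ that have no sample in $\mathcal R\setminus\mathcal H$. At least half of the columns of $\mathcal C$ contain at most $2s$ samples. Since $1-\rho\ge e^{-2\rho}$,

$$\mathbb E|\mathcal B|\ge\tfrac12|\mathcal C|e^{-4\rho s}=\tfrac12|\mathcal C|k^{-1/8}.$$

The size $|\mathcal B|$ depends only on which nonheavy rows belong to $\mathcal R$, and row $l$ changes it by at most $c_l$. The Efron–Stein inequality gives

$$\operatorname{Var}|\mathcal B|\le\rho\sum_{l\text{ not heavy}}c_l^2\le\frac{\rho s|\mathcal C|^2}{\sqrt k}.$$

By Chebyshev's inequality, $|\mathcal B|\ge\frac14|\mathcal C|k^{-1/8}$ except with probability at most $\frac12k^{-1/4}\log k$. Thus, with probability tending to one as $k\to\infty$, the target is admissible and

$$\frac{|\mathcal H|}{|\mathcal R|}<\frac14k^{-1/8}\le\frac{|\mathcal B|}{|\mathcal C|}. \tag{33}$$

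*A completion of smaller norm.* The rectangle $(\mathcal R\setminus\mathcal H)\times\mathcal B$ contains no sample. Let $Z'$ be obtained by subtracting $t>0$ from each entry of $Z$ in this rectangle. Put $\alpha=1-|\mathcal H|/|\mathcal R|$ and $\alpha'=|\mathcal B|/|\mathcal C|$.

Only the diagonal block $\mathcal R\times\mathcal C$ changes. After division by $\sqrt{|\mathcal R||\mathcal C|}$, the new block has the same nonzero singular values as

$$F_t=\begin{pmatrix}(1-t)\sqrt{\alpha\alpha'}&\sqrt{\alpha(1-\alpha')}\\ \sqrt{(1-\alpha)\alpha'}&\sqrt{(1-\alpha)(1-\alpha')}\end{pmatrix}.$$

For a $2\times2$ matrix, $\|F_t\|_*^2=\|F_t\|_F^2+2|\det F_t|$. Hence

$$\|F_t\|_*^2=1-(2t-t^2)\alpha\alpha'+2t\sqrt{\alpha\alpha'(1-\alpha)(1-\alpha')}.$$

By (33), $\alpha+\alpha'>1$, which means that $\alpha\alpha'>(1-\alpha)(1-\alpha')$. So $\|F_t\|_*<1=\|F_0\|_*$ for small $t$, and (32) holds.

For large $k$, the joint probability that the target is admissible and (32) holds is therefore at least $1/2$. Averaging over the target gives a fixed admissible matrix with the required property. $\square$

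## 9. Conclusion

For an incoherent bandlimited matrix of low rank, and under Assumption 1, clustered sampling makes the DRMC estimator stable against arbitrary perturbations, with an error of optimal order. No contraction factor or condition number enters the bound. The number of samples is linear in the rank and does not depend on the length of the record. In the range of Theorem 16, it is also of optimal order for this estimator among grid schedules.

The proof rests on one feature of the mask: rows or columns in the same cluster share their sampling pattern. The optimality condition then controls whole diagonal blocks of the error factors, and a graph of constant degree suffices. Reducing the constants to a practical size, and treating masks outside the grid, are left open.

## Summary of Notations

| Symbol | Meaning |
|---|---|
| $m,\ n,\ k$ | Numbers of slots, sensors, and dominant DCT coefficients |
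| $q,\ n_-,\ n_+$ | $m/k$, $\min(k,n)$, and $\max(k,n)$ |
| $r,\ \nu$ | Rank and incoherence parameters |
| $\lambda,\ \mu$ | Weights of the two penalties in (1) |
| $X,\ X_0,\ \hat X$ | Data, reference matrix, and DRMC estimate |
| $M,\ \Omega$ | Mask and its restriction to the grid |
| $\tau,\ p$ | Sampling rate and expected density of $\Omega$ |
| $S,\ \Phi$ | Grid selector and basis of the DCT band |
| $g,\ d,\ \beta$ | Order, degree, and nontrivial spectral radius of the cluster graph |
| $\xi$ | Norm of the DCT tail |
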